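\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[text={16cm,24cm},centering]{geometry}

\newcommand*{\abs}[1]{\left|#1\right|}
\newcommand*{\norm}[2]{\left\|#2\right\|_{#1}}
\newcommand*{\xR}{\mathbb{R}}
\newcommand*{\xN}{\mathbb{N}}
\newcommand*{\xC}{\mathbb{C}}
\newcommand*{\ind}[1]{\mathbf{1}_{#1}}
\newcommand*{\dmu}{\,d\mu}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thrm}{Theorem}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}

\title{Transport inequalities, log Sobolev inequalities\\ and distinct eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Talagrand's transport inequality follows from a condition on the spectrum alone. If the $k$-th distinct nonzero eigenvalue of an ergodic reversible diffusion is at least $k$ for every $k$, and there is no other nonzero spectrum, then the invariant probability measure satisfies Maurey's property $(\tau)$ with the constant of the standard Gaussian measure. This constant is optimal, and nothing is assumed on the dimension, the multiplicities, the eigenfunctions or the curvature. More generally, any spectrum with a gap yields a transport inequality with an explicit cost. On weighted manifolds, the same eigenvalue bound gives a dimension free log Sobolev inequality if the curvature is at least $-K$ with $K<1/2$, while no uniform constant exists for $K=1/2$. In nonnegative curvature, any spectrum with a gap gives a (possibly partial) super Poincaré inequality whose rate depends only on the spectrum.

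Keywords: Transport inequality, Super Poincaré inequality, Spectrum, Finite propagation speed

MSC 2020: 39B62, 47A10, 47D07, 60E15
\end{abstract}

\section{Introduction}
The Poincaré inequality for a reversible diffusion is a statement about the spectrum of its generator, since the best constant is the inverse of the spectral gap. We ask what the rest of the spectrum says about three stronger properties: Talagrand's transport inequality, the log Sobolev inequality and the super Poincaré inequality (SPI).

The reader may keep in mind the operator
\[ Lf = \Delta f - \nabla V\cdot\nabla f \]
on $\xR^n$, where $\mu(dx)=e^{-V(x)}dx$ is a probability measure; the general setting is given in section~\ref{sec=def}. We list the first points of the spectrum of $-L$ in increasing order and \emph{without multiplicity}, and call them $0=\lambda_0,\lambda_1,\lambda_2,\dots$ For the standard Gaussian measure, $\lambda_k=k$ in every dimension.

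Wang \cite{Wan00a} proved that the SPI holds if and only if the essential spectrum is empty (see also \cite{GW02}). Zitt \cite{Zit11} expressed a rate in the SPI through the eigenvalues and Orlicz norms of the eigenfunctions. He proposed in this way a spectral route to the Gaussian log Sobolev inequality, based on estimates for Hermite polynomials. Our starting point is the question whether the eigenfunctions can be left out of such an argument.

Most quantitative results go in the other direction, from a functional inequality to bounds on eigenvalues \cite{Wan00b,Mic15,Mil18}. Starting from eigenvalues alone, it is known that a spectral gap implies exponential concentration \cite{GM83}, and a transport inequality whose cost is quadratic near zero and linear at infinity \cite{BGL01}. The $k$-th eigenvalue controls the distances between $k+1$ sets \cite{CGY96,FT00,GH20}, and on a finite graph the set of distinct eigenvalues controls the diameter \cite{FGY96}. We know of no earlier condition on the spectrum alone that implies Talagrand's inequality in arbitrary dimension.

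\bigskip
Our main result (theorem~\ref{thm=main}) is a comparison with the Gaussian spectrum. If $\lambda_k\geq k$ for all $k$, then for all probability measures $\nu_0$ and $\nu_1$,
\[ W_2^2(\nu_0,\nu_1)\leq 4\big(H(\nu_0|\mu)+H(\nu_1|\mu)\big), \]
where $W_2$ is the quadratic transport distance and $H$ is the relative entropy. This is Maurey's inequality for the Gaussian measure \cite{Mau91}, with the same optimal constant. Theorem~\ref{thm=general} covers every diffusion with a spectral gap: up to universal constants, moving mass over the distance $\lambda_1^{-1/2}+\dots+\lambda_k^{-1/2}$ costs at least $k$ units of entropy.

Both results are stated in section~\ref{sec=def}. In section~\ref{sec=criterion} we reduce them, by complex interpolation, to the construction of suitable functions of $L$, and we construct these functions in section~\ref{sec=construction}. In section~\ref{sec=LSI} we deduce dimension free log Sobolev and super Poincaré inequalities under lower bounds on the curvature. Section~\ref{sec=examples} contains examples. They show that the Blaschke--Santaló inequality for even functions is a special case of theorem~\ref{thm=main}, that linear growth of $\lambda_k$ is the right condition, and that the spectrum alone does not bound the log Sobolev constant.

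\section{Transport inequalities and distinct eigenvalues}
\label{sec=def}
\subsection{Definitions}
Throughout the paper, $(X,d)$ is a complete separable metric space and $\mu$ is a Borel probability measure on $X$. The operator $-L$ is unbounded, self-adjoint and nonnegative on $L^2(\mu)$, and its kernel consists of the constants. The only link between $L$ and $d$ is the Davies--Gaffney estimate: if $f$ and $g$ vanish outside Borel sets $A$ and $B$ respectively, then
\begin{equation}
  \label{eq=DG}
  \forall t>0,\quad \abs{\langle e^{tL}f,g\rangle}\leq e^{-d(A,B)^2/4t}\norm{2}{f}\norm{2}{g}.
\end{equation}
This holds for reversible diffusions with their intrinsic distance, in particular for weighted Laplacians on manifolds and for sub-Laplacians (see \cite{CS08}, section 3). By theorem 3.4 of \cite{CS08}, it is equivalent to the finite propagation speed of waves: for the same $f$ and $g$,
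\begin{equation}
  \label{eq=FP}
  \langle \cos(t\sqrt{-L})f,g\rangle=0\quad\text{if } 0\leq t<d(A,B).
\end{equation}
(That theorem is stated for open sets; one passes to Borel sets by taking neighbourhoods.)

\begin{dfntn}
  The distinct eigenvalues of $-L$ are defined by $\lambda_0=0$ and
  \[ \lambda_{k+1}=\inf\big(\sigma(-L)\cap(\lambda_k,\infty)\big). \]
\end{dfntn}
Infinite multiplicities are allowed. If the spectrum accumulates at $\lambda_k$ from the right, the sequence is constant from $k$ on (and $\lambda_k$ need not be a true eigenvalue). In all cases $\lim_k\lambda_k\geq\inf\sigma_{\mathrm{ess}}(-L)$, and
\begin{equation}
  \label{eq=below}
  \sigma(-L)\cap[0,\lambda_k)\subset\{\lambda_0,\dots,\lambda_{k-1}\}.
\end{equation}

A \emph{cost} is a continuous nondecreasing function $\theta:[0,\infty)\to[0,\infty]$.
\begin{dfntn}[Maurey, \cite{Mau91}]
  The measure $\mu$ has property $(\tau)$ with the cost $\theta$ if, for all bounded Borel functions $\phi$ and $\psi$,
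  \begin{equation}
    \label{eq=tau}
    \Big(\forall x,y,\quad \phi(x)+\psi(y)\leq\theta(d(x,y))\Big)\implies \int e^\phi\dmu\int e^\psi\dmu\leq1.
  \end{equation}
\end{dfntn}
Since $\theta\geq0$, truncating $\phi$ and $\psi$ at the levels $\pm M$ preserves the constraint. By Fatou's lemma, \eqref{eq=tau} therefore extends to functions with values in $[-\infty,\infty)$. In particular it implies
\begin{equation}
  \label{eq=twoSets}
  \mu(A)\mu(B)\leq e^{-\theta(d(A,B))}.
\end{equation}
Recall that $\int\phi\,d\nu\leq H(\nu|\mu)+\log\int e^\phi\dmu$, where $H(\nu|\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu$. By Kantorovich duality (\cite{Vil09}, theorem 5.10), property $(\tau)$ gives the transport inequality
\begin{equation}
  \label{eq=transport}
  \inf_\pi\iint\theta(d(x,y))\,\pi(dx,dy)\leq H(\nu_0|\mu)+H(\nu_1|\mu),
\end{equation}
where $\pi$ runs over the couplings of the probability measures $\nu_0$ and $\nu_1$. For $\theta(r)=r^2$ the left hand side is $W_2^2(\nu_0,\nu_1)$. Talagrand's inequality \cite{Tal96} with constant $C$ reads $W_2^2(\nu,\mu)\leq CH(\nu|\mu)$. It is equivalent to dimension free Gaussian concentration for the products $\mu^{\otimes n}$ \cite{Goz09}.

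\subsection{Two comparison theorems}
\begin{thrm}
  \label{thm=main}
  Suppose that $\lambda_k\geq\rho k$ for some $\rho>0$ and all $k$. Then $\mu$ has property $(\tau)$ with the cost $\theta(r)=\rho r^2/4$. Consequently
  \[ W_2^2(\nu_0,\nu_1)\leq\frac4\rho\big(H(\nu_0|\mu)+H(\nu_1|\mu)\big) \]
  for all $\nu_0,\nu_1$, and Talagrand's inequality holds with constant $4/\rho$.
\end{thrm}

\begin{rmrk}
  \label{rmk=sandwich}
  Let $C_\tau$ be the best constant such that $(\tau)$ holds with the cost $r^2/(4C_\tau)$. When the Dirichlet form of $L$ is $\int\abs{\nabla f}^2\dmu$, the usual linearization of $(\tau)$ gives the Poincaré inequality with constant $C_\tau$ \cite{Mau91}. Hence
  \[ \frac1{\lambda_1}\leq C_\tau\leq\sup_{k\geq1}\frac{k}{\lambda_k}, \]
  and $C_\tau$ is determined exactly whenever $\lambda_k\geq k\lambda_1$ for all $k$.
\end{rmrk}

The hypothesis of theorem~\ref{thm=main} is sufficient, not necessary. On a compact manifold of dimension at least three, Weyl's law shows that it requires large multiplicities. The next result only needs a gap. Let $R:[0,\infty)\to[0,\infty)$ be the concave increasing function which is affine between consecutive integers and satisfies
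\begin{equation}
  \label{eq=defR}
  R(0)=0,\qquad R(k)=\sum_{j=1}^k\frac1{\sqrt{\lambda_j}}.
\end{equation}

\begin{thrm}
  \label{thm=general}
  Suppose that $\lambda_1>0$. Then $\mu$ has property $(\tau)$ with the cost defined by
  \[ \theta\big(50R(x)\big)=\min(x^2,x)\qquad(x\geq0), \]
  and by $\theta=\infty$ outside the range of $50R$.
\end{thrm}

\begin{rmrk}
  \label{rmk=powers}
  If we only use $\lambda_k\geq\lambda_1$, we recover the quadratic--linear cost of \cite{BGL01}, up to constants. The cost is superlinear as soon as $\lambda_k\to\infty$, in particular if the essential spectrum is empty. If $\lambda_k\geq k^\alpha$ with $0\leq\alpha<2$, and $p=2/(2-\alpha)$, then $R(x)\leq px^{1/p}$, so that $\theta(r)\geq(r/50p)^p$ for $r\geq50p$. The exponent $p$ is optimal (proposition~\ref{prp=optimal}). We did not try to optimize the constant $50$.
\end{rmrk}

\section{Complex interpolation and property $(\tau)$}
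\label{sec=criterion}
\subsection{The case of an integer spectrum}
We first explain the idea informally, when $\sigma(-L)\subset\xN$. Suppose that $\phi(x)+\psi(y)\leq d(x,y)^2/4$, let $Z=\int e^\phi\dmu\int e^\psi\dmu$, and consider
\[ F(a)=\int e^{a\phi}\,\Big(1-\frac1a\Big)^{-L}e^{a\psi}\dmu,\qquad\re a\geq\frac12. \]
On this half-plane $\abs{1-1/a}\leq1$. Since only integer powers of $1-1/a$ occur, $F$ is holomorphic. On the boundary, $\abs F\leq\sqrt Z$ by the Cauchy--Schwarz inequality. At $a=1$ the operator is the projection on the constants, so $F(1)=Z$. For large real $a$ the operator is the semigroup at a time close to $1/a$, and the factor $e^{-ad^2/4}$ given by \eqref{eq=DG} compensates the growth of the exponentials. The maximum principle then yields $Z\leq\sqrt Z$, which is property $(\tau)$.

If $\lambda$ is not an integer, $(1-1/a)^\lambda$ has a branch point at $a=1$ and this argument breaks down. We now isolate the properties that a substitute must have.

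\subsection{From multipliers to property $(\tau)$}
Let $h:[0,\infty)\to[0,\infty]$ be nondecreasing, and let $h^*(r)=\sup_{y>0}(ry-h(y))$.
\begin{dfntn}
  An entire function $m(a,\lambda)$ on $\xC^2$ is an $h$-multiplier if:
  \begin{enumerate}
    \item[(M1)] $m(1,0)=1$;
    \item[(M2)] $\abs{m(a,\lambda)}\leq1$ whenever $\re a\geq1/2$ and $\lambda\in\sigma(-L)$;
    \item[(M3)] there is a constant $C_m$ such that, for all real $a\geq1$, $\xi\in\xR$ and $y\geq0$,
      \[ \abs{m\big(a,(\xi+i\kappa y)^2\big)}\leq C_m\,e^{\kappa h(y)},\qquad\text{where }\kappa=a-\tfrac12. \]
  \end{enumerate}
\end{dfntn}

\begin{prpstn}
  \label{prp=criterion}
  Suppose that $\inf_m\norm{2}{m(1,-L)f}=0$ for every $f\in L^2(\mu)$ with mean zero, where $m$ runs over the $h$-multipliers. Then $\mu$ has property $(\tau)$ with any cost $\theta\leq h^*$.
\end{prpstn}
No uniform bound on $C_m$ is required. The proof uses two known tools: estimates on functions of $L$ through the wave equation \cite{CGT82}, and the removal of constants by the Phragmén--Lindelöf principle \cite{CS08}.

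\begin{proof}
  Let $\phi$ and $\psi$ be bounded, with $\phi(x)+\psi(y)\leq\theta(d(x,y))$, and let $Z=\int e^\phi\dmu\int e^\psi\dmu$. Fix $\delta>0$. Choose two finite partitions $(A_i)$ and $(B_j)$ of $X$ into nonempty Borel sets, such that $\phi$ oscillates by at most $\delta$ on each $A_i$, and $\psi$ by at most $\delta$ on each $B_j$. Put
  \[ M_{ij}=\sup_{A_i}\phi+\sup_{B_j}\psi,\qquad r_{ij}=d(A_i,B_j). \]
  By continuity of $\theta$ we have $M_{ij}-2\delta\leq\theta(r_{ij})\leq h^*(r_{ij})$. We can therefore choose $y_{ij}>0$, and then $\varepsilon>0$, such that
  \begin{equation}
    \label{eq=choiceY}
    \forall i,j,\quad h(y_{ij})+\varepsilon y_{ij}^2-r_{ij}y_{ij}\leq4\delta-M_{ij}.
  \end{equation}
  Let $m$ be an $h$-multiplier. For $\re a\geq1/2$, define
  \[ G_a(\lambda)=m(a,\lambda)e^{-\varepsilon\lambda/a},\qquad F(a)=\int e^{a\phi}\,G_a(-L)e^{a\psi}\dmu. \]
  By (M2), $G_a(-L)$ is a contraction. By the spectral theorem and dominated convergence, $F$ is continuous on the closed half-plane and holomorphic inside. Moreover $\abs{F(a)}\leq\norm{2}{e^{a\phi}}\norm{2}{e^{a\psi}}$. Thus $F$ grows at most exponentially, and $\abs F\leq\sqrt Z$ on the line $\re a=1/2$.

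  Let us bound $F(a)$ for real $a\geq1$. We write $\kappa=a-1/2$, and we denote by $C$ constants that do not depend on $a$. The function $g(z)=G_a(z^2)$ is even and entire. By (M3), and since $\kappa\leq a$,
  \[ \abs{g(\xi+i\kappa y)}\leq C\exp\big(\kappa h(y)+\varepsilon\kappa y^2-\varepsilon\xi^2/a\big). \]
  As $h$ is nondecreasing and $h(y_{ij})<\infty$, we may move the contour in $\hat g(t)=\int_\xR g(\xi)e^{it\xi}d\xi$ to the line $\im z=\kappa y_{ij}$. This gives
  \[ \forall t\geq0,\quad\abs{\hat g(t)}\leq C\sqrt a\,\exp\Big(\kappa\big(h(y_{ij})+\varepsilon y_{ij}^2-ty_{ij}\big)\Big). \]
  By Fourier inversion, $G_a(-L)=\frac1\pi\int_0^\infty\hat g(t)\cos(t\sqrt{-L})\,dt$. Using \eqref{eq=FP}, \eqref{eq=choiceY} and $\sqrt a\leq2\kappa$, we get
  \[ \norm{2\to2}{\ind{A_i}G_a(-L)\ind{B_j}}\leq\frac1\pi\int_{r_{ij}}^\infty\abs{\hat g(t)}dt\leq Ce^{\kappa(4\delta-M_{ij})}. \]
  Summing over $i$ and $j$,
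  \[ \abs{F(a)}\leq C\sum_{i,j}e^{aM_{ij}}e^{\kappa(4\delta-M_{ij})}\leq Ce^{4\delta a}. \]

  The function $e^{-4\delta a}F(a)$ is thus bounded on the line $\re a=1/2$ and on the half-line $[1/2,\infty)$, and it grows at most exponentially. By the Phragmén--Lindelöf theorem it is bounded in each of the two quadrants that they delimit. It is then bounded in the half-plane by its supremum on the boundary line, so that
  \[ \abs{F(1)}\leq e^{2\delta}\sqrt Z. \]
  Finally, let $f=e^\psi-\int e^\psi\dmu$. By (M1), $G_1(-L)$ preserves the constants, and therefore $\abs{F(1)-Z}\leq\norm{2}{e^\phi}\norm{2}{m(1,-L)f}$. Taking the infimum over $m$, we get $Z\leq e^{2\delta}\sqrt Z$. Since $\delta$ is arbitrary, $Z\leq1$.
\end{proof}

\section{From the spectrum to transport inequalities}
\label{sec=construction}
\subsection{A construction of multipliers}
By \eqref{eq=below}, the polynomials
\[ p_0=1,\qquad p_k(\lambda)=(\lambda-\lambda_0)\cdots(\lambda-\lambda_{k-1}) \]
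are nonnegative on the spectrum. They also appear, for another purpose, in \cite{Led12}. We use them as weights in an energy for a tridiagonal linear differential system, designed so that the energy decreases when $\re a\geq1/2$, and so that the solution is close to $e^{-\lambda t}$ when $a=1$. The system was suggested by scattering theory, where $1-1/a$ is the inverse transmission coefficient of a one-soliton potential \cite{ZS72}, but the proof does not use this.

\begin{prpstn}
  \label{prp=construction}
  Let $(b_k)_{k\geq1}$ be positive, nonincreasing, locally Lipschitz functions on $(0,\infty)$, such that $b_k(t)\to\infty$ when $t\to0$, and
  \begin{equation}
    \label{eq=budget}
    \forall k\geq1,\quad-\sum_{j=1}^k\frac{b_j'}{b_j}\leq\lambda_k+b_k\quad\text{almost everywhere}.
  \end{equation}
  If $(\lambda_k)$ is bounded, suppose also that $b_k(t)\to\infty$ when $k\to\infty$, for each $t$. Define
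  \begin{equation}
    \label{eq=defLambda}
    \Lambda(t,y)=\sup_v\sum_{k\geq1}\Big(2y\sqrt{b_k(t)}\,v_{k-1}v_k-\big(\lambda_k+b_k(t)\big)v_k^2\Big),\qquad h(y)=\int_0^\infty\Lambda(t,y)\,dt,
  \end{equation}
  where $v=(v_k)_{k\geq0}$ runs over the finitely supported nonnegative sequences with $\sum v_k^2=1$.

  Then $\mu$ has property $(\tau)$ with any cost $\theta\leq h^*$.
\end{prpstn}

\begin{proof}
  The function $\Lambda$ is nonnegative (take $v=(1,0,\dots)$), lower semicontinuous, and nondecreasing in $y$. We check the hypothesis of proposition~\ref{prp=criterion}.

  Set $b_0=0$ and $c_k=\lambda_k+b_k$. Fix $N\geq1$ and $0<s<T$. For $(a,\lambda)\in\xC^2$, let $(f_0,\dots,f_N)$ solve on $[s,T]$ the system
  \begin{equation}
    \label{eq=system}
    f_k'=-(\lambda-\lambda_k)f_{k+1}+b_kf_{k-1}-a\,c_kf_k,\qquad f(s)=(1,0,\dots,0),
  \end{equation}
  with the convention $f_{-1}=f_{N+1}=0$. We define
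  \[ m(a,\lambda)=f_0(T). \]
  The coefficients are affine in $(a,\lambda)$, so $m$ is entire. Since $f_0'=-\lambda f_1$, property (M1) holds.

  \medskip\noindent\emph{The energy inequality.}
  Let $w_0=1$ and $w_k=1/(b_1\cdots b_k)$. Condition \eqref{eq=budget} reads $w_k'/w_k\leq c_k$. Choose a square root $\omega_k$ of $\lambda-\lambda_k$ for each $k$, and put
  \begin{equation}
    \label{eq=defU}
    u_0=f_0,\qquad u_k=\sqrt{w_k}\;\omega_0\cdots\omega_{k-1}\,f_k.
  \end{equation}
  Multiplying \eqref{eq=system} by $\sqrt{w_k}\,\omega_0\cdots\omega_{k-1}$, and using $w_{k-1}=b_kw_k$, we find
  \[ u_k'=-\sqrt{b_{k+1}}\,\omega_ku_{k+1}+\sqrt{b_k}\,\omega_{k-1}u_{k-1}-\Big(ac_k-\frac{w_k'}{2w_k}\Big)u_k. \]
  In $\re\sum_k\bar u_ku_k'$, the two terms that couple $k-1$ and $k$ add up to
  \[ \sqrt{b_k}\,\re\big(\omega_{k-1}(u_{k-1}\bar u_k-\bar u_{k-1}u_k)\big)=-2\sqrt{b_k}\,\im(\omega_{k-1})\im(u_{k-1}\bar u_k). \]
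  With $\abs u^2=\sum_{k=0}^N\abs{u_k}^2$, we obtain for almost every $t$:
  \begin{equation}
    \label{eq=energy}
    \frac12\frac{d}{dt}\abs u^2\leq2\sum_{k=1}^N\sqrt{b_k}\abs{\im\omega_{k-1}}\abs{u_{k-1}}\abs{u_k}-\Big(\re a-\frac12\Big)\sum_{k=1}^Nc_k\abs{u_k}^2.
  \end{equation}
  Note that $\abs{u(s)}=1$ and $\abs{m(a,\lambda)}\leq\abs{u(T)}$.

  \medskip\noindent\emph{Proof of (M2).}
  Let $\lambda\in\sigma(-L)$. If $\lambda\geq\lambda_{k-1}$, then $\omega_{k-1}$ is real. If $\lambda<\lambda_{k-1}$, then by \eqref{eq=below} one of the factors $\omega_j$ in \eqref{eq=defU} is zero, and $u_k=0$. So the first sum in \eqref{eq=energy} vanishes, and $\abs u$ is nonincreasing when $\re a\geq1/2$.

  \medskip\noindent\emph{Proof of (M3).}
  Let $a\geq1$, $\kappa=a-1/2$ and $\lambda=(\xi+i\kappa y)^2$. The function $z\mapsto2(\im\sqrt z)^2=\abs z-\re z$ is subadditive on $\xC$, hence
  \[ \abs{\im\omega_k}\leq\sqrt{\kappa^2y^2+\lambda_k}\leq\kappa y+\sqrt{\lambda_k}. \]
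  By \eqref{eq=energy} and the definition of $\Lambda$,
  \[ \frac12\frac d{dt}\abs u^2\leq\big(\kappa\Lambda(t,y)+D\big)\abs u^2,\qquad D=2\sqrt{\lambda_N}\max_{k\leq N}\sqrt{b_k(s)}. \]
  Gronwall's lemma gives (M3), with $C_m=e^{DT}$.

  \medskip\noindent\emph{The value at $a=1$.}
  Let $a=1$ and $\lambda\in\sigma(-L)$. Put $\tilde f_k(t)=f_k(t)-e^{-\lambda t}$ for $0\leq k\leq N$, and $\tilde f_{N+1}=0$. Since $-(\lambda-\lambda_k)+b_k-c_k=-\lambda$, the functions $\tilde f_k$ satisfy the differential equations \eqref{eq=system}, except that the last one has the additional term $(\lambda-\lambda_N)e^{-\lambda t}$. Define $\tilde u$ from $\tilde f$ by \eqref{eq=defU}. The computation made for (M2) now gives
  \[ \frac12\frac d{dt}\abs{\tilde u}^2\leq\abs{\tilde u}\abs{\lambda-\lambda_N}\sqrt{w_N(t)p_N(\lambda)}. \]
  As $w_N$ is nondecreasing, it follows that
  \begin{equation}
    \label{eq=atOne}
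    \abs{m(1,\lambda)-e^{-\lambda T}}\leq\abs{\tilde u(s)}+T\abs{\lambda-\lambda_N}\sqrt{w_N(T)p_N(\lambda)}.
  \end{equation}
  For fixed $N$ the first term tends to zero when $s\to0$, because
  \[ \abs{\tilde u(s)}^2\leq(1-e^{-\lambda s})^2+\sum_{k=1}^Nw_k(s)p_k(\lambda). \]
  For fixed $T$ the second term tends to zero when $N\to\infty$. Indeed, if $\lambda_k\to\infty$, then $p_N(\lambda)=0$ for large $N$ by \eqref{eq=below}. If $(\lambda_k)$ is bounded, the factors of the product $w_N(T)p_N(\lambda)=\prod_{k=1}^N(\lambda-\lambda_{k-1})/b_k(T)$ tend to zero.

  Let $f\in L^2(\mu)$ have mean zero. Since $\abs{m(1,\cdot)}\leq1$ on the spectrum, we may integrate against the spectral measure of $f$ and apply Fatou's lemma twice:
  \[ \limsup_{N\to\infty}\,\limsup_{s\to0}\,\norm{2}{m(1,-L)f}\leq\norm{2}{e^{TL}f}. \]
  The right hand side tends to zero when $T\to\infty$, because $f$ is orthogonal to the kernel of $L$. Proposition~\ref{prp=criterion} applies.
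\end{proof}

\subsection{Linear growth}
\begin{proof}[Proof of theorem \ref{thm=main}]
  Replacing $L$ by $L/\rho$ and $d$ by $\sqrt\rho\,d$, we may assume $\rho=1$. We choose
  \[ b_k(t)=\frac k{e^t-1}. \]
  Then $-\sum_{j\leq k}b_j'/b_j=ke^t/(e^t-1)=k+b_k$, so \eqref{eq=budget} is exactly the hypothesis $\lambda_k\geq k$. Maximizing over $v_k$ in each term of \eqref{eq=defLambda}, we get
  \[ 2y\sqrt{b_k}\,v_{k-1}v_k-(\lambda_k+b_k)v_k^2\leq y^2\frac{b_k}{k+b_k}\,v_{k-1}^2=y^2e^{-t}v_{k-1}^2. \]
  Therefore $\Lambda(t,y)\leq y^2e^{-t}$, $h(y)\leq y^2$ and $h^*(r)\geq r^2/4$. We conclude by proposition~\ref{prp=construction} and \eqref{eq=transport}.
\end{proof}

\subsection{General spectra}
\begin{proof}[Proof of theorem \ref{thm=general}]
  We let $b_k$ decay like $k/t$ until the time $t_k=4k/\lambda_k$, and faster afterwards:
  \[ b_k(t)=B(k,\lambda_k,t),\qquad B(k,\lambda,t)=\frac kt\min\Big(1,\Big(\frac{4k}{\lambda t}\Big)^3\Big). \]
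  If $(\lambda_k)$ is bounded, then for fixed $t$ we have $b_k(t)=k/t$ for large $k$, as required. Let us check \eqref{eq=budget}. Its left hand side is $(k+3q)/t$, where $q$ is the number of indices $1\leq j\leq k$ with $t_j<t$. Each such index satisfies $j<t\lambda_j/4\leq t\lambda_k/4$, so $3q/t\leq3\lambda_k/4$. Moreover $k/t=b_k$ if $t\leq t_k$, and $k/t\leq\lambda_k/4$ otherwise. This proves \eqref{eq=budget}.

  To bound $h$, we write the sum in \eqref{eq=defLambda} as
  \begin{equation}
    \label{eq=brackets}
    \sum_{k\geq1}\Big[2y\sqrt{b_k}\,v_{k-1}v_k-b_kv_k^2\Big]-\sum_{k\geq1}\lambda_kv_k^2,
  \end{equation}
  and we note that the $k$-th bracket is at most $y^2v_{k-1}^2$.

  Suppose first that $y^2\leq\lambda_1/2$. The brackets with $k\geq2$ are absorbed by one half of the last sum. What remains is at most $2y\sqrt{b_1}v_0v_1-(b_1+\lambda_1/2)v_1^2\leq y^2\min(1,2b_1/\lambda_1)$. Hence
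  \begin{equation}
    \label{eq=hSmall}
    h(y)\leq y^2\Big(t_1+\frac2{\lambda_1}\int_{t_1}^\infty b_1(t)\,dt\Big)=y^2\Big(\frac4{\lambda_1}+\frac2{3\lambda_1}\Big)\leq\frac{5y^2}{\lambda_1}.
  \end{equation}

  Suppose next that $y=\sqrt{\lambda_N}$ for some $N\geq1$. The brackets with $k>N$ are absorbed by the last sum in \eqref{eq=brackets}, so $\Lambda(t,y)\leq2y\max_{k\leq N}\sqrt{b_k(t)}$. If $j$ is a power of two and $j\leq k<2j$, then $b_k(t)\leq B(2j,\lambda_j,t)$. A direct computation gives $\int_0^\infty\sqrt{B(k,\lambda,t)}\,dt=6k/\sqrt\lambda$, hence
  \[ \int_0^\infty\sqrt{B(2j,\lambda_j,t)}\,dt=\frac{12j}{\sqrt{\lambda_j}}\leq24\sum_{j/2<l\leq j}\frac1{\sqrt{\lambda_l}}. \]
  Summing over the powers of two $j=1,2,4,\dots$ that are at most $N$, we obtain
  \begin{equation}
    \label{eq=hLarge}
    h\big(\sqrt{\lambda_N}\big)\leq48\sqrt{\lambda_N}\,R(N).
  \end{equation}

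  Now let $r=50R(x)$. If $0<x\leq1$, then $r=50x/\sqrt{\lambda_1}$, and \eqref{eq=hSmall} with $y=x\sqrt{\lambda_1}/2$ gives $h^*(r)\geq25x^2-5x^2/4\geq x^2$. The same bound gives $h^*(0)=0$. If $x\geq1$, we use \eqref{eq=hLarge} with $N=\lfloor x\rfloor$:
  \[ h^*(r)\geq\sqrt{\lambda_N}\big(50R(x)-48R(N)\big)\geq2\sqrt{\lambda_N}\,R(N)\geq2N\geq x. \]
  Since $h^*$ is nondecreasing, it is infinite outside the range of $50R$. Thus $\theta\leq h^*$, and proposition~\ref{prp=construction} concludes the proof.
\end{proof}

\section{From the spectrum to log Sobolev and super Poincaré inequalities}
\label{sec=LSI}
In this section $X$ is a \emph{weighted manifold}. By this we mean a complete connected oriented Riemannian manifold without boundary, or a convex body of $\xR^n$, with a probability measure $\mu=e^{-V}dx$ where $V$ is smooth. The operator is $L=\Delta-\nabla V\cdot\nabla$, with Neumann conditions in the second case. We say that the curvature is at least $-K$ if $\mathrm{Ric}+\nabla^2V\geq-K$. Test functions are bounded and Lipschitz.

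The two results below are obtained by combining our comparison theorems with known consequences of a curvature bound.

\subsection{The log Sobolev inequality}
Let $C_{LS}$ be the best constant in
\[ \int f^2\log\Big(f^2\Big/\int f^2\dmu\Big)\dmu\leq C_{LS}\int\abs{\nabla f}^2\dmu. \]
\begin{thrm}
  \label{thm=LSI}
  Suppose that $\lambda_k\geq\rho k$ for all $k$, and that the curvature is at least $-K$, with $0\leq K<\rho/2$. Then
  \[ C_{LS}\leq\frac{16\rho}{(\rho-2K)^2}. \]
  In particular, $C_{LS}\leq16\sup_{k\geq1}k/\lambda_k$ in nonnegative curvature.
\end{thrm}
\begin{rmrk}
  For log-concave measures on $\xR$, the last bound can be reversed up to a universal factor. Indeed, the log Sobolev inequality then implies a Gaussian isoperimetric inequality (\cite{BL96}, section 4), which gives $\lambda_k\geq ck/C_{LS}$ by theorem 1.5 of \cite{Mil18}.
\end{rmrk}
\begin{proof}[Proof of theorem \ref{thm=LSI}]
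  Let $\nu=f^2\mu$ be a probability measure, $H=H(\nu|\mu)$, $W=W_2(\nu,\mu)$ and $I=4\int\abs{\nabla f}^2\dmu$. By theorem~\ref{thm=main}, $\mu$ has Gaussian tails and $W^2\leq4H/\rho$. The HWI inequality of Otto and Villani (\cite{OV00}, see also \cite{Vil09}, chapters 20 and 30) states that $H\leq W\sqrt I+KW^2/2$ when the curvature is at least $-K$. Therefore $(1-2K/\rho)H\leq2\sqrt{HI/\rho}$, and the result follows since $H$ is finite.
\end{proof}

\subsection{The super Poincaré inequality}
Following \cite{Wan00a}, we say that the SPI holds with rate $\beta$ if, for all $r>0$ and all $f$,
\[ \int f^2\dmu\leq r\int\abs{\nabla f}^2\dmu+\beta(r)\Big(\int\abs f\dmu\Big)^2. \]
It is called partial if it only holds for $r>r_0$. In nonnegative curvature, the passage from the spectrum to the SPI studied in \cite{Wan00a,GW02,Zit11} can be made quantitative without any information on the eigenfunctions.

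\begin{thrm}
  \label{thm=SPI}
  There is a universal constant $C$ such that, if the curvature is nonnegative and $\lambda_1>0$, then for all $k\geq1$ and all $f$,
  \[ \int f^2\dmu\leq C\Big(\frac1k\sum_{j=1}^k\frac1{\sqrt{\lambda_j}}\Big)^2\int\abs{\nabla f}^2\dmu+2e^k\Big(\int\abs f\dmu\Big)^2. \]
\end{thrm}
\begin{rmrk}
  \label{rmk=SPI}
  This is a partial SPI with $r_0=C/\lim_k\lambda_k$, and a full SPI if $\lambda_k\to\infty$. If $\lambda_k\geq k^\alpha$ with $0<\alpha<2$, we can take $\beta(r)=\exp(C_\alpha r^{-1/\alpha})$ for $r\leq1$, where $C_\alpha$ depends only on $\alpha$.
\end{rmrk}
\begin{proof}[Proof of theorem \ref{thm=SPI}]
  Let $A_r$ be the open $r$-neighbourhood of $A$, and let $\mu^+(A)=\liminf_{r\to0}\mu(A_r\setminus A)/r$. We use theorem 1.1 of E.~Milman \cite{Mil10}, in the following form. Suppose that the curvature is nonnegative, and that a continuous increasing function $r(\cdot)$ satisfies
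  \begin{equation}
    \label{eq=concentration}
    \forall x\geq\log2,\quad\mu(A)\geq1/2\implies\mu(A_{r(x)})\geq1-e^{-x}.
  \end{equation}
  Then $\mu^+(A)\geq c\min\big(xe^{-x}/r(x),1\big)$ whenever $\mu(A)=e^{-x}\leq1/2$, where $c>0$ depends only on $r(\log4)$.

  We take $r(x)=100R(x)$. By concavity $r(x)\geq50R(2x)$, so the cost of theorem~\ref{thm=general} satisfies $\theta(r(x))\geq2x$ for $x\geq\log2$. By \eqref{eq=twoSets}, $1-\mu(A_{r(x)})\leq2e^{-2x}\leq e^{-x}$ if $\mu(A)\geq1/2$, which is \eqref{eq=concentration}. The inequality to be proved is invariant under scaling of the metric, so we may assume that $r(\log4)=1$. Then $r(x)\geq1/2$ and $xe^{-x}/r(x)\leq1$ for $x\geq\log2$. Since $x/R(x)$ is nondecreasing, we get, with a universal $c'>0$,
  \[ \mu(A)\leq e^{-k}\implies\mu^+(A)\geq c'\frac k{R(k)}\,\mu(A). \]
  Let $b=e^k\int\abs f\dmu$ and $g=(\abs f-b)_+$. By Markov's inequality $\mu(g>0)\leq e^{-k}$. The coarea inequality, applied to $g^2$, gives
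  \[ c'\frac k{R(k)}\int g^2\dmu\leq\int\abs{\nabla(g^2)}\dmu\leq2\norm{2}{g}\norm{2}{\nabla f}. \]
  Thus $\int g^2\dmu\leq C(R(k)/k)^2\int\abs{\nabla f}^2\dmu$, and it remains to integrate $f^2\leq g^2+2b\abs f$.
\end{proof}

\section{Examples}
\label{sec=examples}
\subsection{Integer spectra}
\paragraph{The Gaussian measure.}
For the standard Gaussian measure on $\xR^n$, $\sigma(-L)=\xN$. Theorem~\ref{thm=main} gives Maurey's inequality with its optimal constant. Theorem~\ref{thm=LSI}, with $K=0$, gives the log Sobolev inequality with $C_{LS}\leq16$ in every dimension (the optimal value is $2$). This is the conclusion sought in the last section of \cite{Zit11}, and no estimate on Hermite polynomials is needed.

\paragraph{The Blaschke--Santaló inequality.}
Let us restrict the Ornstein--Uhlenbeck operator to even functions. This amounts to working on $X=\xR^n/\{\pm1\}$, with the distance $\min(\abs{x-y},\abs{x+y})$. The estimate \eqref{eq=DG} is inherited from $\xR^n$, and the spectrum is now $2\xN$, so theorem~\ref{thm=main} applies with $\rho=2$. Let $U$ and $U^\circ$ be even Borel functions with values in $(-\infty,\infty]$, such that $U(x)+U^\circ(y)\geq x\cdot y$. Then $\phi=\abs\cdot^2/2-U$ and $\psi=\abs\cdot^2/2-U^\circ$ satisfy $\phi(x)+\psi(y)\leq\abs{x\pm y}^2/2$, and property $(\tau)$ becomes
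\[ \int e^{-U(x)}dx\int e^{-U^\circ(y)}dy\leq(2\pi)^n. \]
This is Ball's functional form of the Blaschke--Santaló inequality \cite{Bal86,AKM04}. Its equivalence with a symmetric property $(\tau)$ is known \cite{Leh08,Fat18}. The point here is that it follows from the value of the spectrum on even functions.

\paragraph{A sub-Riemannian example.}
On $SO(n)$, $n\geq3$, let $X_{ij}$ be the left invariant vector field that generates the rotations in the plane $(e_i,e_j)$ at unit angular speed. Consider $L=\sum_{j<n}X_{jn}^2$, with the Haar measure and the associated Carnot--Carathéodory distance. These fields generate the Lie algebra, so the kernel of $L$ consists of the constants. The operator $-L$ is the difference of the Casimir operators of $SO(n)$ and $SO(n-1)$. These commute and have integer eigenvalues (for $SO(n)$ they are $\sum_im_i(m_i+n-2i)$, where $(m_i)$ is the highest weight). By the Peter--Weyl theorem, $\sigma(-L)\subset\xN$. The Haar measure therefore has property $(\tau)$ with the cost $r^2/4$, for every $n$, although $L$ is not elliptic. The matrix entry $g\mapsto g_{11}$ has eigenvalue $1$, so the constant is optimal by remark~\ref{rmk=sandwich}.

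\subsection{Optimality}
\begin{prpstn}
  \label{prp=optimal}
  \begin{enumerate}
    \item There is a family of measures on compact intervals, with $\lambda_k\geq k$ and $V''=-1/2$, along which the best constant in Talagrand's inequality tends to $4$ and $C_{LS}$ tends to infinity.
    \item There is a family of measures on $\xR$, with $V$ smooth and with simple spectrum equal to $\xN$, which has neither a common log Sobolev constant nor a common rate in the full SPI.
    \item Let $(a_k)_{k\geq1}$ be nondecreasing, with $0<a_k\leq k$. The condition ``$\lambda_k\geq a_k$ for all $k$'' implies Talagrand's inequality with a uniform constant if and only if $\inf_ka_k/k>0$.
    \item The exponents $p$ in remark~\ref{rmk=powers} and $1/\alpha$ in remark~\ref{rmk=SPI} cannot be improved uniformly over the log-concave measures with $\lambda_k\geq k^\alpha$.
    \item The constant $16$ in theorem~\ref{thm=LSI} cannot be replaced by a number smaller than $4\pi$.
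  \end{enumerate}
\end{prpstn}
The first item shows that the constant $4/\rho$ in Talagrand's inequality and the threshold $K<\rho/2$ are both sharp. That Talagrand's inequality does not imply the log Sobolev inequality was first proved in \cite{CG06}. The second item uses a classical isospectral deformation of the harmonic oscillator \cite{MT82}. We do not know the best constant in the last item.

\begin{proof}
  We use two elementary facts. First, in dimension one, $-L$ is unitarily equivalent to $D^*D$, where $D=\frac d{dx}+\frac{V'}2$. Its nonzero spectrum, with multiplicities, is therefore that of
  \begin{equation}
    \label{eq=partner}
    DD^*=-\frac{d^2}{dx^2}+\frac{V'^2}4+\frac{V''}2,
  \end{equation}
  with Dirichlet conditions in the case of a compact interval. Second, suppose that $f\neq0$ vanishes outside a set of measure $v$, and that $\int f'^2\dmu\leq q\int f^2\dmu$. Then Jensen's inequality and the Cauchy--Schwarz inequality give respectively
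  \begin{equation}
    \label{eq=test}
    C_{LS}\geq\frac{\log(1/v)}q,\qquad\beta\Big(\frac1{2q}\Big)\geq\frac1{2v}.
  \end{equation}

  \emph{Item 1.} Let $\mu$ have a density proportional to $e^{x^2/4}$ on $[3,\ell]$. The potential in \eqref{eq=partner} is
  \[ \frac{x^2}{16}-\frac14\geq\frac{(x-3)^2}{16}+\frac5{16}. \]
  The Dirichlet eigenvalues of $-d^2/dx^2+x^2/16$ on $[0,\infty)$ are $k-1/4$, $k\geq1$. By the min--max principle, $\lambda_k\geq k$. When $\ell\to\infty$, we have $\mu([\ell-1,\ell])\to1$ and $-\log\mu([3,4])\sim\ell^2/4$. If $\nu$ is $\mu$ conditioned on $[3,4]$, it follows that $W_2^2(\nu,\mu)/H(\nu|\mu)\to4$. For a fixed test function supported in $[3,4]$, the number $q$ does not depend on $\ell$, so $C_{LS}\to\infty$ by \eqref{eq=test}.

  \emph{Item 2.} Let $\Phi$ be the standard Gaussian distribution function. For $0<c\leq1$, let $\mu$ have the density $e^{-V}=c(c+1)\Phi'/(c+\Phi)^2$. The function $w=e^{V/2}$ is proportional to $(c+\Phi)e^{x^2/4}$. The potential in \eqref{eq=partner} is $w''/w=x^2/4+1/2$, so the nonzero eigenvalues are $1,2,3,\dots$ and they are simple. On $[0,1]$, the density divided by $c$ is bounded above and below by positive constants. We apply \eqref{eq=test} to a fixed function supported in $[0,1]$, and let $c\to0$.

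  \medskip
  For the other items, let $\mu$ have a density proportional to $e^{-sx}$ on $[0,\ell]$, with $s>0$ and $\ell\geq2$. By \eqref{eq=partner},
  \[ \lambda_k=\frac{s^2}4+\frac{\pi^2k^2}{\ell^2}\qquad(k\geq1). \]
  The sets $A=[0,\ell/4]$ and $B=[3\ell/4,\ell]$ satisfy
  \begin{equation}
    \label{eq=AB}
    d(A,B)=\ell/2,\qquad-\log\big(\mu(A)\mu(B)\big)\leq s\ell+\log16.
  \end{equation}
  Moreover, the function $e^{sx/2}\sin(\pi(\ell-x))\ind{[\ell-1,\ell]}(x)$ allows us to apply \eqref{eq=test} with
  \begin{equation}
    \label{eq=qv}
    q=s^2/4+\pi^2,\qquad v\leq e^{-s(\ell-1)}.
  \end{equation}

  \emph{Item 3.} Sufficiency is theorem~\ref{thm=main}. Conversely, let $N\to\infty$ along a sequence such that $a_N/N\to0$. Take $s=2\sqrt{a_N}$ and $\ell=\pi\sqrt N$, so that $\lambda_k=a_N+k^2/N\geq a_k$ for all $k\geq1$. Suppose that Talagrand's inequality holds with constant $C$. We apply it to $\mu$ conditioned on $A$ and on $B$. The triangle inequality and \eqref{eq=AB} give $\ell^2/4\leq2C(s\ell+\log16)$. Since $\ell\to\infty$ and $s/\ell\to0$, this forces $C\to\infty$.

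  \emph{Item 4.} For real $N\geq1$, take $s=2N^{\alpha/2}$ and $\ell=\pi N^{1/p}$. Then $\lambda_k=N^\alpha(1+k^2/N^2)\geq k^\alpha$ and $s\ell=2\pi N$. By \eqref{eq=twoSets} and \eqref{eq=AB}, a common cost must satisfy $\theta(\pi N^{1/p}/2)\leq2\pi N+\log16$. By \eqref{eq=qv} we have $q\leq11N^\alpha$ and $v\leq e^{-\pi N}$, so a common rate must satisfy $\beta(N^{-\alpha}/22)\geq e^{\pi N}/2$.

  \emph{Item 5.} Take $\ell=\pi s$, so that $\lambda_k=s^2/4+k^2/s^2\geq k$. By \eqref{eq=test} and \eqref{eq=qv},
  \[ C_{LS}\geq\frac{s(\pi s-1)}{s^2/4+\pi^2}, \]
  which tends to $4\pi$ when $s\to\infty$.
\end{proof}

\begin{thebibliography}{Wan00b}

\bibitem[AKM04]{AKM04}
S.~Artstein-Avidan, B.~Klartag, and V.~Milman, \emph{The Santaló point of a function, and a functional form of the Santaló inequality}, Mathematika \textbf{51} (2004), 33--48.

\bibitem[Bal86]{Bal86}
K.~Ball, \emph{Isometric problems in $\ell_p$ and sections of convex sets}, Ph.D. thesis, University of Cambridge, 1986.

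\bibitem[BGL01]{BGL01}
S.~G. Bobkov, I.~Gentil, and M.~Ledoux, \emph{Hypercontractivity of Hamilton--Jacobi equations}, J. Math. Pures Appl. \textbf{80} (2001), 669--696.

\bibitem[BL96]{BL96}
D.~Bakry and M.~Ledoux, \emph{Lévy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator}, Invent. Math. \textbf{123} (1996), 259--281.

\bibitem[CG06]{CG06}
P.~Cattiaux and A.~Guillin, \emph{On quadratic transportation cost inequalities}, J. Math. Pures Appl. \textbf{86} (2006), 342--361.

\bibitem[CGT82]{CGT82}
J.~Cheeger, M.~Gromov, and M.~Taylor, \emph{Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds}, J. Differential Geom. \textbf{17} (1982), 15--53.

\bibitem[CGY96]{CGY96}
F.~R.~K. Chung, A.~Grigor'yan, and S.-T. Yau, \emph{Upper bounds for eigenvalues of the discrete and continuous Laplace operators}, Adv. Math. \textbf{117} (1996), 165--178.

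\bibitem[CS08]{CS08}
T.~Coulhon and A.~Sikora, \emph{Gaussian heat kernel upper bounds via the Phragmén--Lindelöf theorem}, Proc. Lond. Math. Soc. \textbf{96} (2008), 507--544; arXiv:math/0609429.

\bibitem[Fat18]{Fat18}
M.~Fathi, \emph{A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure}, Electron. Commun. Probab. \textbf{23} (2018); arXiv:1806.06389.

\bibitem[FGY96]{FGY96}
M.~A. Fiol, E.~Garriga, and J.~L.~A. Yebra, \emph{On a class of polynomials and its relation with the spectra and diameters of graphs}, J. Combin. Theory Ser. B \textbf{67} (1996), 48--61.

\bibitem[FT00]{FT00}
J.~Friedman and J.-P. Tillich, \emph{Laplacian eigenvalues and distances between subsets of a manifold}, J. Differential Geom. \textbf{56} (2000), 285--299.

\bibitem[GH20]{GH20}
N.~Gozlan and R.~Herry, \emph{Multiple sets exponential concentration and higher order eigenvalues}, Potential Anal. \textbf{52} (2020), 203--221.

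\bibitem[GM83]{GM83}
M.~Gromov and V.~D. Milman, \emph{A topological application of the isoperimetric inequality}, Amer. J. Math. \textbf{105} (1983), 843--854.

\bibitem[Goz09]{Goz09}
N.~Gozlan, \emph{A characterization of dimension free concentration in terms of transportation inequalities}, Ann. Probab. \textbf{37} (2009), 2480--2498.

\bibitem[GW02]{GW02}
F.-Z. Gong and F.-Y. Wang, \emph{Functional inequalities for uniformly integrable semigroups and application to essential spectrums}, Forum Math. \textbf{14} (2002), 293--313.

\bibitem[Led12]{Led12}
M.~Ledoux, \emph{Chaos of a Markov operator and the fourth moment condition}, Ann. Probab. \textbf{40} (2012), 2439--2459.

\bibitem[Leh08]{Leh08}
J.~Lehec, \emph{The symmetric property $(\tau)$ for the Gaussian measure}, Ann. Fac. Sci. Toulouse Math. \textbf{17} (2008), 357--370.

\bibitem[Mau91]{Mau91}
B.~Maurey, \emph{Some deviation inequalities}, Geom. Funct. Anal. \textbf{1} (1991), 188--197.

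\bibitem[Mic15]{Mic15}
L.~Miclo, \emph{On hyperboundedness and spectrum of Markov operators}, Invent. Math. \textbf{200} (2015), 311--343.

\bibitem[Mil10]{Mil10}
E.~Milman, \emph{Isoperimetric and concentration inequalities: equivalence under curvature lower bound}, Duke Math. J. \textbf{154} (2010), 207--239; arXiv:0902.1560.

\bibitem[Mil18]{Mil18}
E.~Milman, \emph{Spectral estimates, contractions and hypercontractivity}, J. Spectr. Theory \textbf{8} (2018), 669--714; arXiv:1508.00606.

\bibitem[MT82]{MT82}
H.~P. McKean and E.~Trubowitz, \emph{The spectral class of the quantum-mechanical harmonic oscillator}, Comm. Math. Phys. \textbf{82} (1982), 471--495.

\bibitem[OV00]{OV00}
F.~Otto and C.~Villani, \emph{Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality}, J. Funct. Anal. \textbf{173} (2000), 361--400.

\bibitem[Tal96]{Tal96}
M.~Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal. \textbf{6} (1996), 587--600.

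\bibitem[Vil09]{Vil09}
C.~Villani, \emph{Optimal transport: old and new}, Grundlehren der mathematischen Wissenschaften, vol.~338, Springer, Berlin, 2009.

\bibitem[Wan00a]{Wan00a}
F.-Y. Wang, \emph{Functional inequalities for empty essential spectrum}, J. Funct. Anal. \textbf{170} (2000), 219--245.

\bibitem[Wan00b]{Wan00b}
F.-Y. Wang, \emph{Functional inequalities, semigroup properties and spectrum estimates}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. \textbf{3} (2000), 263--295.

\bibitem[Zit11]{Zit11}
P.-A. Zitt, \emph{Super Poincaré inequalities, Orlicz norms and essential spectrum}, Potential Anal. \textbf{35} (2011), 51--66.

\bibitem[ZS72]{ZS72}
V.~E. Zakharov and A.~B. Shabat, \emph{Exact theory of two-dimensional self-focusing and one-dimensional self-modulation of waves in nonlinear media}, Soviet Physics JETP \textbf{34} (1972), 62--69.

\end{thebibliography}
\end{document}
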